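\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\HS}{\mathcal{S}(H)}
\renewcommand{\abstractname}{Summary}

\begin{document}

\title{A short proof of the asymptotic efficiency of classical and Bayesian componentwise estimators for non-compact ARH(1) processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian ARH(1) processes with a diagonal, possibly non-compact, autocorrelation operator are considered. A short, self-contained proof is given of the theorem of Ruiz-Medina and \'Alvarez-Li\'ebana on the asymptotic efficiency and equivalence of the classical and Bayesian componentwise estimators of this operator. The same argument covers the plug-in predictors. It rests on one scalar inequality, obtained by differentiating the AR(1) likelihood twice. The auxiliary hypotheses of the original statement, which cannot hold as printed, are not used. They are replaced by the convergence of an explicit series, which is shown to be necessary as well as sufficient.
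\end{abstract}

\section{Introduction}

Autoregressive Hilbertian processes of order one, or ARH(1) processes, are a basic model for functional time series. Their estimation and prediction theory is developed in \citet{Bosq}, and classical and Bayesian componentwise procedures in Hilbert spaces are compared in \citet{BR}. \citet{RA} study a Gaussian model in which the eigenvalues $\rho_k$ of the autocorrelation operator $\rho$ tend to one. Let $C_k$ and $\sigma_k^2$ be the variances of the $k$th coordinates of the process and of its innovation. The main theorem of that paper (Theorem 4.1) concerns a classical estimator $\widehat\rho_T$ and a Bayesian estimator $\widetilde\rho_T^-$, and concludes that
\begin{equation}\label{est}
\lim_{T\to\infty}T\,\E\|\widetilde\rho_T^--\rho\|_{\HS}^2
=\lim_{T\to\infty}T\,\E\|\widehat\rho_T-\rho\|_{\HS}^2
=\sum_{k=1}^\infty\frac{\sigma_k^2}{C_k}<\infty ,
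\end{equation}
in the Hilbert--Schmidt norm. Its companion (Theorem 4.2) concludes that
\begin{equation}\label{pred}
\lim_{T\to\infty}T\,\E\|(\widetilde\rho_T^--\rho)(X_T)\|_H^2
=\lim_{T\to\infty}T\,\E\|(\widehat\rho_T-\rho)(X_T)\|_H^2
=\sum_{k=1}^\infty C_k(1-\rho_k^2).
\end{equation}

Each risk is a sum of scalar risks, so a proof needs the limit of each term and a summable bound that is uniform in $T$. The original proof quotes the limit from \citet{Ba46}, and draws the bound from a domination hypothesis and a sign condition. It treats prediction separately, through fourth moments and a normal approximation.

Here the limit and the bound come from a single fact. In a stationary Gaussian AR(1) process with coefficient $r$, the mean square error of least squares differs from the mean of the inverse observed information by at most $K\sqrt{1-r^2}\,T^{-3/2}$, with $K$ absolute. The same is true when both are weighted by the square of the last standardized observation. Both (\ref{est}) and (\ref{pred}) then follow by dominated convergence. The conditions in Theorems \ref{t1} and \ref{t2} below are necessary and sufficient, so the proof covers every diagonal Gaussian model in which the conclusions are true. Section \ref{supp} recovers the original statements, and explains why their hypotheses need to be replaced.

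The tools have a history. Lemma \ref{l2} uses the second-derivative likelihood identity (see \citet{Ba53}). For diffusions, \citet[Chapter 17]{LS} use this device to express the bias and mean square error of a drift estimator through derivatives of inverse moments of the information; see \citet{LP} for an exact bias formula in discrete time. The use of Laplace transforms for AR(1) moments is classical \citep{White}. Bounding inverse moments by blocking and convexity is also standard, and convergence of moments for a fixed coefficient is well known (see \citet{FH}, \citet{BP} and \citet{FW}). The closest finite-sample result we know is that of \citet{GR}. Their variance bound, $8/(T-5)-8r^2/(T+3)$ in our notation, does not vanish as $|r|\to1$, and integrating their tail bound gives the order $(1-r^2)^{1/4}$ for fixed $T$. The exact order, obtained below, is $(1-r^2)^{1/2}$. None of these results is assumed in what follows.

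\section{Preliminaries}

This section fixes the model and proves the two scalar lemmas.

\begin{definition}
Let $H$ be a real separable Hilbert space. A centred Gaussian ARH(1) process is a stationary centred Gaussian sequence in $H$ satisfying
\[
X_n=\rho(X_{n-1})+\varepsilon_n,\qquad n\in\mathbb Z,
\]
where $\rho$ is a bounded linear operator and the $\varepsilon_n$ are independent, identically distributed, centred and Gaussian. Its covariance operator $C$ is of trace class.
\end{definition}

\noindent\textbf{Assumption A.} There is a known orthonormal basis $\{\phi_k,\ k\ge1\}$ with $C\phi_k=C_k\phi_k$ and $\rho\phi_k=\rho_k\phi_k$, where $C_k>0$ and $|\rho_k|<1$ for every $k$.

\medskip
Under Assumption A, each coordinate $X_{n,k}=\langle X_n,\phi_k\rangle_H$ is a stationary Gaussian AR(1) process. If $\sigma_k^2$ is its innovation variance, then
\[
\delta_k:=1-\rho_k^2=\sigma_k^2/C_k .
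\]
The classical estimator $\widehat\rho_T$ is diagonal in the same basis, with entries
\[
\widehat\rho_{k,T}=\frac{\alpha_{k,T}}{\beta_{k,T}},\qquad
\alpha_{k,T}=\sum_{n=1}^TX_{n-1,k}X_{n,k},\qquad
\beta_{k,T}=\sum_{n=1}^TX_{n-1,k}^2 .
\]
The squared norms in (\ref{est})--(\ref{pred}) are understood as sums over the coordinates, with values in $[0,\infty]$.

Until Section \ref{main} we fix $k$ and write $r=\rho_k$, $\delta=\delta_k$, $\widehat r=\widehat\rho_{k,T}$ and $x_n=X_{n,k}/\sigma_k$. Thus $x_n=rx_{n-1}+e_n$, with independent standard normal $e_n$, and $\E x_n^2=1/\delta$. Put
\[
\beta=\sum_{n=0}^{T-1}x_n^2,\qquad M=\sum_{n=1}^Tx_{n-1}e_n,\qquad \ell=\sum_{n=0}^{T-1}|r|^n .
\]
Then $\widehat r-r=M/\beta$, $1\le\ell\le T$ and $\delta\ell\le2$. By the ergodic theorem, $T/\beta\to\delta$ and $\widehat r\to r$ almost surely.

To treat both problems at once, $w$ stands for either of the weights
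\[
w=1\quad\text{(estimation)},\qquad w=\sqrt\delta\,x_T\quad\text{(prediction)}.
\]
In both cases $\E w^2=1$, and the law of $w$ does not depend on $T$. The letter $K$ denotes an absolute constant, which may change from line to line.

\begin{lemma}\label{l1}
Let $T\ge5$ and $p\in\{1,2\}$. If $u$ is a constant or a linear form in $x_0,\dots,x_T$, then
\[
\E\{u^2\beta^{-p}\}\le K\,\E\{u^2\}\,\frac{\sqrt{\delta\ell}}{(T\ell)^p}.
\]
In particular, $T\,\E\{w^2/\beta\}\le K\sqrt\delta$ and $\E\{(T/\beta)^2\}\le K$.
\end{lemma}

\begin{proof}
In suitable independent standard normal coordinates, $\beta=\sum\lambda_iz_i^2$ with $\lambda_i\ge0$. For $u=\sum q_iz_i$ and $s>0$,
\[
\E\{u^2e^{-s\beta}\}=\E\{e^{-s\beta}\}\sum_i\frac{q_i^2}{1+2s\lambda_i}\le\E\{u^2\}\,\E\{e^{-s\beta}\}.
\]
Since $\beta^{-p}=\int_0^\infty s^{p-1}e^{-s\beta}\,ds$, it is enough to treat $u=1$.

Let $h=\lfloor T/5\rfloor$ and $Q_j=\sum_{i=0}^4x_{j+ih}^2$, so that $\beta\ge Q_0+\dots+Q_{h-1}$. The variables $\xi_i=x_{ih}-r^hx_{(i-1)h}$, $1\le i\le4$, are independent of each other and of $x_0$, with variance $v=\sum_{n=0}^{h-1}r^{2n}$. Also $x_0^2+\sum\xi_i^2\le4Q_0$. Convexity and stationarity give
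\[
\E e^{-s\beta}\le\E e^{-shQ_0}
\le\Big(1+\frac{sh}{2\delta}\Big)^{-1/2}\Big(1+\frac{shv}{2}\Big)^{-2}.
\]
Dropping the first $1$ and substituting $y=shv/2$, we obtain
\[
\E\beta^{-p}\le\Big(\frac2{hv}\Big)^p\sqrt{\delta v}\int_0^\infty\frac{y^{p-3/2}}{(1+y)^2}\,dy .
\]
The integral is finite. To finish, note that $T\le10h$, and hence $v\le\ell\le10\sum_{n=0}^{h-1}|r|^{10n}\le10v$.
\end{proof}

\begin{lemma}\label{l2}
For $T\ge5$,
\begin{equation}\label{key}
\big|\E\{w^2(\widehat r-r)^2\}-\E\{w^2/\beta\}\big|\le K\sqrt\delta\;T^{-3/2}.
\end{equation}
Consequently, $T\,\E\{w^2(\widehat r-r)^2\}$ is at most $K\sqrt\delta$, and tends to $\delta$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Keep $x_0$ and the $e_n$ fixed, and let $x(t)$ be the path on $\{0,\dots,T\}$ generated with coefficient $r+t$. Its law has density $\exp(tM-t^2\beta/2)$ with respect to that of $x=x(0)$. For $\epsilon>0$, regard $G=(\beta+\epsilon)^{-2}$ and $F=w^2G$ as functions of the path, with $\delta$ held constant. Differentiating $\E\{F(x)e^{tM-t^2\beta/2}\}=\E F(x(t))$ twice gives
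\begin{equation}\label{id}
\E\{(M^2-\beta)F\}=\E\ddot F,
\end{equation}
where dots denote derivatives along $x(t)$ at $t=0$. This is legitimate because, for $|t|\le t_0$, the derivatives on both sides are bounded by a polynomial in $x$ times $e^{t_0|M|}$. As $M$ is a Gaussian quadratic form, this bound is integrable for small $t_0$.

The recursion gives $\dot x=Lx$ and $\ddot x=2L^2x$, where $(Ly)_n=\sum_{i=0}^{n-1}r^iy_{n-1-i}$. By the triangle inequality, $L$ increases each of $(\sum_{n<T}y_n^2)^{1/2}$ and $\max_{n\le T}(\E y_n^2)^{1/2}$ by a factor of at most $\ell$. Therefore
\[
|\dot\beta|\le2\ell\beta,\qquad|\ddot\beta|\le6\ell^2\beta,\qquad
\E\dot w^2\le\ell^2,\qquad\E\ddot w^2\le4\ell^4 .
\]
It follows that $|\dot G|\le4\ell\beta^{-2}$ and $|\ddot G|\le36\ell^2\beta^{-2}$, and the product rule yields
\[
|\ddot F|\le K\big(\ell^2w^2+\dot w^2+\ell^{-2}\ddot w^2\big)\beta^{-2}.
\]
Lemma \ref{l1} applies to $u=w,\dot w,\ddot w$, so $\E|\ddot F|\le K\sqrt{\delta\ell}\,T^{-2}\le K\sqrt\delta\,T^{-3/2}$. Letting $\epsilon\downarrow0$ in (\ref{id}), with monotone convergence for $\E\{M^2F\}$ and $\E\{\beta F\}$, proves (\ref{key}).

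The upper bound now follows from Lemma \ref{l1}. Finally, $T/\beta$ tends to $\delta$ almost surely and is bounded in $L^2$, so it converges in $L^{3/2}$. By H\"older's inequality, $T\,\E\{w^2/\beta\}\to\delta$.
\end{proof}

\section{The Bayesian diagonal componentwise estimator}

Consider beta priors with parameters $a_k,b_k>0$ such that $c_k:=a_k+b_k-2\ge0$. The estimator $\widetilde\rho_T^-$ of \citet{RA} is diagonal, with entries
\[
\widetilde\rho_{k,T}^-=\frac{\alpha_{k,T}+\beta_{k,T}-\sqrt{(\alpha_{k,T}-\beta_{k,T})^2+4c_k\sigma_k^2\beta_{k,T}}}{2\beta_{k,T}} .
\]
We take this formula as the definition. As in (\ref{est})--(\ref{pred}), risks are computed at the fixed true operator $\rho$. In the scalar notation, with $c=c_k$, the entry is
\begin{equation}\label{bay}
\widetilde r=\tfrac12\Big[\widehat r+1-\sqrt{(1-\widehat r)^2+4c/\beta}\,\Big].
\end{equation}

\begin{lemma}\label{l3}
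One has $|\widetilde r-r|\le|\widehat r-r|+\sqrt{c/\beta}$. Moreover, as $T\to\infty$,
\[
T\,\E\{w^2(\widetilde r-\widehat r)^2\}\to0,\qquad T\,\E\{w^2(\widetilde r-r)^2\}\to\delta .
\]
\end{lemma}

\begin{proof}
From (\ref{bay}), $0\le\min(\widehat r,1)-\widetilde r\le\sqrt{c/\beta}$. Since $r<1$, this gives the first claim. The Cauchy--Schwarz inequality gives $\widehat r\le(1+x_T^2/\beta)^{1/2}\le1+|x_T|/\sqrt\beta$, and so
\[
Tw^2(\widehat r-\widetilde r)^2\le w^2\big(|x_T|+\sqrt c\,\big)^2\,T/\beta .
\]
For fixed $r$ and $c$, the right side is bounded in $L^{3/2}$, by Lemma \ref{l1} and H\"older's inequality. The left side is thus uniformly integrable. It tends to zero almost surely, because once $\widehat r<1$,
\[
0\le\widehat r-\widetilde r\le\frac{c}{\beta(1-\widehat r)}=O(1/T).
\]
This proves the first limit. The second follows from Lemma \ref{l2} and the triangle inequality in $L^2$.
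\end{proof}

\section{Asymptotic efficiency and equivalence}\label{main}

It remains to sum over the coordinates.

\begin{theorem}\label{t1}
Under Assumption A, the identities (\ref{est}) hold if and only if
\begin{equation}\label{cond}
\sum_{k=1}^\infty(1+c_k)\sqrt{\delta_k}<\infty .
\end{equation}
In that case, $T\,\E\|\widetilde\rho_T^--\widehat\rho_T\|_{\HS}^2\to0$ as well. For the classical estimator alone, the necessary and sufficient condition is $\sum_k\sqrt{\delta_k}<\infty$. If either series diverges, the risk of the corresponding estimator is infinite for every $T$.
\end{theorem}

\begin{proof}
Take $w=1$. By Lemmas \ref{l1}, \ref{l2} and \ref{l3}, for $T\ge5$,
\[
T\,\E(\widehat\rho_{k,T}-\rho_k)^2\le K\sqrt{\delta_k},\qquad
T\,\E(\widetilde\rho_{k,T}^--\rho_k)^2\le K(1+c_k)\sqrt{\delta_k}.
\]
Both left sides tend to $\delta_k=\sigma_k^2/C_k$, while $T\,\E(\widetilde\rho_{k,T}^--\widehat\rho_{k,T})^2\to0$. Dominated convergence for series gives all the stated limits.

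For the converse, fix $T$. Choose a small ball around $(0,\dots,0,\frac12,-2)\in\mathbb R^{T+1}$ on which $0<\beta<1$ and $\widehat r<-3$. The vector $(x_0,\dots,x_T)$ has density
\[
\sqrt\delta\,(2\pi)^{-(T+1)/2}\exp\Big(-\frac\delta2x_0^2-\frac12\sum_{n=1}^T(x_n-rx_{n-1})^2\Big),
\]
so the ball has probability at least $\kappa_T\sqrt\delta$, where $\kappa_T>0$ depends only on $T$. On the ball, $r-\widehat r\ge2$ and, by (\ref{bay}), $r-\widetilde r\ge\max(2,\sqrt c)$. The two scalar risks are therefore at least $\kappa_T\sqrt{\delta_k}$ and $\frac12\kappa_T(1+c_k)\sqrt{\delta_k}$, respectively.
\end{proof}

\begin{theorem}\label{t2}
Under Assumption A, the classical predictor has the limit stated in (\ref{pred}). The Bayesian predictor has the same limit if and only if $\sum_kc_k\sigma_k^2<\infty$. In particular, (\ref{cond}) implies (\ref{pred}).
\end{theorem}

\begin{proof}
Take $w=\sqrt\delta\,x_T$, so that $X_{T,k}^2=C_kw^2=\sigma_k^2x_T^2$. By the same three lemmas, the $k$th terms of the two risks, multiplied by $T$, tend to $C_k\delta_k$. For $T\ge5$ they are bounded by $KC_k\sqrt{\delta_k}$ and $KC_k(1+c_k)\sqrt{\delta_k}$, respectively. Since $\sum_kC_k<\infty$, dominated convergence proves the first and last claims.

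To find the exact condition for the Bayesian predictor, we show that
\begin{equation}\label{two}
2/\pi\le T\,\E\{x_T^2/\beta\}\le K,\qquad T\ge5 .
\end{equation}
The lower bound follows from $(\E|x_T|)^2\le\E\{x_T^2/\beta\}\,\E\beta$. For the upper bound, write $x_T=r^{T-n}x_n+\zeta_n$ for $0\le n<T$, where $\E\zeta_n^2\le\ell$. Then $Tx_T^2\le2\beta+2\sum_n\zeta_n^2$, and Lemma \ref{l1} gives $T\,\E\{x_T^2/\beta\}\le2+K\sqrt{\delta\ell}\le K$.

By (\ref{two}) and Lemma \ref{l3}, the $k$th Bayesian term is at most $K(C_k+c_k\sigma_k^2)$, which proves sufficiency. Conversely, (\ref{bay}) implies $\sqrt{c/\beta}\le1+|\widehat r-r|+|\widetilde r-r|$. Multiplying by $|X_{T,k}|$, squaring and summing, we obtain
\[
\frac{2}{3\pi T}\sum_kc_k\sigma_k^2\le\sum_kC_k+\E\|(\widehat\rho_T-\rho)(X_T)\|_H^2+\E\|(\widetilde\rho_T^--\rho)(X_T)\|_H^2 .
\]
The first two terms on the right are finite for $T\ge5$, which proves necessity.
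\end{proof}

\begin{corollary}\label{cor}
Under Assumption A, if $\E\|\widetilde\rho_T^--\rho\|_{\HS}^2$ is finite for a single value of $T$, then (\ref{est}) and (\ref{pred}) both hold.
\end{corollary}

\begin{proof}
By the last claim of Theorem \ref{t1}, condition (\ref{cond}) is satisfied.
\end{proof}

\section{Examples}

Any positive summable sequence $\{C_k\}$ and any $\{\rho_k\}\subset(-1,1)$ define a process satisfying Assumption A, by taking independent stationary coordinates. In both examples below, $\rho$ is not compact.

\subsection{Example 1}

Let $\rho_k=(1-(k+1)^{-1-\gamma})^{1/2}$ with $\gamma>0$, and let the prior parameters be bounded. Then (\ref{pred}) holds for every $\gamma$, whereas (\ref{est}) holds exactly when $\gamma>1$. For $0<\gamma\le1$, both estimators have infinite risk at every sample size, although $\sum_k\sigma_k^2/C_k<\infty$.

\subsection{Example 2}

Take $a_k=2^k$ and $b_k=1.01$, as in the simulations of \citet{RA}, and let $\rho_k=a_k/(a_k+b_k)$ be the prior mean. Then $c_k\asymp2^k$ and $\delta_k\asymp2^{-k}$. The classical estimator and both predictors have the stated limits, but the Bayesian estimator has infinite Hilbert--Schmidt risk. Those simulations retain only finitely many coordinates, so they do not display this divergence.

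\section{Final comments}

The argument treats one coordinate at a time, and uses no central limit theorem and no fourth moments of the estimators. Independence of the coordinates and simplicity of the eigenvalues of $C$ are not required.

The square root in (\ref{cond}) has a simple cause. A coordinate with coefficient near one usually starts far from zero, on the scale of its innovations, and is then estimated very accurately. With probability of order $\sqrt{\delta_k}$ it starts near zero, and this event determines the order of its risk for fixed $T$.

\section{Supplementary Material: the hypotheses of the original statements}\label{supp}

\citet{RA} work in the Gaussian setting with $c_k\ge0$. Writing $\varepsilon_{n,k}=\langle\varepsilon_n,\phi_k\rangle_H$, their hypotheses are the following.
\begin{itemize}
\item[A1.] The operator $\rho$ is self-adjoint and $\|\rho\|<1$.
\item[A2.] The operators $C$ and $\rho$ are diagonal in a common basis, and the $C_k$ are positive and distinct.
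\item[A2B.] For some $\gamma>0$, $\delta_k=O(k^{-1-\gamma})$.
\item[A3.] There are independent positive variables $\widetilde M(k)$, with summable moments of orders one to four, such that almost surely, for all $T\ge1$,
\[
T\sum_{n=0}^{T-1}\varepsilon_{n,k}^2\le\widetilde M(k)^2S(T,k),\qquad S(T,k)=\rho_k^2\sum_{n=1}^TX_{n-2,k}^2 .
\]
(The moving average series in their definition of $S(T,k)$ has been summed here.)
\item[A4.] For all $m,n$, the correlation of $X_{m,j}$ and $X_{n,k}$ is $1$ if $j=k$, and $0$ otherwise.
\item[Sign.] For all $k$ and all $T\ge2$, $\sum_{n=1}^T\varepsilon_{n,k}X_{n-1,k}\ge0$ almost surely.
\end{itemize}

Hypotheses A1--A2 imply Assumption A. Hypothesis A3, even for a single $T$, gives $|\varepsilon_{0,k}|\le\widetilde M(k)(S(T,k)/T)^{1/2}$. Since $\E S(T,k)\le TC_k$, the Cauchy--Schwarz inequality yields
\[
\big(\E|\varepsilon_{0,k}|^{1/2}\big)^2\le\sqrt{C_k}\;\E\widetilde M(k).
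\]
The left side is a constant multiple of $\sigma_k$, so $\sum_k\sqrt{\delta_k}<\infty$. Theorems \ref{t1} and \ref{t2} thus give the original conclusions for the classical procedures, and for the Bayesian ones when the $c_k$ are bounded. For general priors, the original proof rests on the bound $T(\widetilde\rho_{k,T}^--\rho_k)^2\le\widetilde M(k)^2$, which it draws from A3 and the sign condition. By Corollary \ref{cor}, that bound for a single $T$ already gives (\ref{est}) and (\ref{pred}).

Read literally, however, the list is satisfied by no process:
\begin{itemize}
\item A2B forces $|\rho_k|\to1$, contrary to A1.
\item In A3, the left side grows like $T^2$ and $S(T,k)=O(T)$, by the ergodic theorem.
\item A4 with $j=k$ and $m=n+1$ would give $\rho_k=1$.
\item The sum in the sign condition has mean zero and variance $T\sigma_k^2C_k>0$, so it is negative with positive probability.
\end{itemize}
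The printed statements therefore hold for unbounded $c_k$ too, but vacuously. No satisfiable hypothesis on the process alone can cover all priors, because under Assumption A the choice $c_k=\delta_k^{-1/2}$ always makes the Bayesian risk infinite. The proofs in Sections 2--4 make no use of these contradictions. Any repair of the list that retains Assumption A and yields (\ref{est}) must imply (\ref{cond}), and is therefore covered by Theorems \ref{t1} and \ref{t2}.

\begin{thebibliography}{99}

\bibitem[Bartlett(1946)]{Ba46}
Bartlett, M. S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. \emph{Suppl. J. Roy. Statist. Soc.} 8, 27--41.

\bibitem[Bartlett(1953)]{Ba53}
Bartlett, M. S. (1953). Approximate confidence intervals. \emph{Biometrika} 40, 12--19.

\bibitem[Bhansali and Papangelou(1991)]{BP}
Bhansali, R. J. and Papangelou, F. (1991). Convergence of moments of least squares estimators for the coefficients of an autoregressive process of unknown order. \emph{Ann. Statist.} 19, 1155--1162.

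\bibitem[Bosq(2000)]{Bosq}
Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer, New York.

\bibitem[Bosq and Ruiz-Medina(2014)]{BR}
Bosq, D. and Ruiz-Medina, M. D. (2014). Bayesian estimation in a high dimensional parameter framework. \emph{Electron. J. Stat.} 8, 1604--1640.

\bibitem[Findley and Wei(2002)]{FW}
Findley, D. F. and Wei, C.-Z. (2002). AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models. \emph{J. Multivariate Anal.} 83, 415--450.

\bibitem[Fuller and Hasza(1981)]{FH}
Fuller, W. A. and Hasza, D. P. (1981). Properties of predictors for autoregressive time series. \emph{J. Amer. Statist. Assoc.} 76, 155--161.

\bibitem[Gonz\'alez and Rojas(2019)]{GR}
Gonz\'alez, R. A. and Rojas, C. R. (2019). Finite sample deviation and variance bounds for first order autoregressive processes. arXiv:1910.08390.

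\bibitem[Le Breton and Pham(1989)]{LP}
Le Breton, A. and Pham, D. T. (1989). On the bias of the least squares estimator for the first order autoregressive process. \emph{Ann. Inst. Statist. Math.} 41, 555--563.

\bibitem[Liptser and Shiryaev(1978)]{LS}
Liptser, R. S. and Shiryaev, A. N. (1978). \emph{Statistics of Random Processes II: Applications}. Springer, New York.

\bibitem[Ruiz-Medina and \'Alvarez-Li\'ebana(2017)]{RA}
Ruiz-Medina, M. D. and \'Alvarez-Li\'ebana, J. (2017). Classical and bayesian componentwise predictors for non-compact correlated ARH(1) processes. arXiv:1704.05630; published in \emph{REVSTAT}.

\bibitem[White(1961)]{White}
White, J. S. (1961). Asymptotic expansions for the mean and variance of the serial correlation coefficient. \emph{Biometrika} 48, 85--94.

\end{thebibliography}

\end{document}
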